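\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}

\begin{document}

\title{An Elementary Proof of the Uniqueness of\\ Controllability Scores for Almost All Terminal Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) rank the nodes of a linear time-invariant network by optimizing a finite-time controllability Gramian. Sato and Kawamura proved that, for every system matrix, both scores are unique for almost all terminal times. The known proofs rest on the zero sets of real analytic functions or on the spectral mapping theorem for a Kronecker sum. We give a short, self-contained proof that needs neither. If two input allocations have the same Gramian at time $T$, then the difference of their Gramians is a $T$-periodic function of time. This observation and the Bolzano--Weierstrass theorem show that each bounded interval contains only finitely many terminal times at which uniqueness fails.
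\end{abstract}

\begin{IEEEkeywords}
Centrality, controllability Gramian, controllability scores, periodic functions, uniqueness
\end{IEEEkeywords}

\section{Introduction}

A centrality measure for a dynamic network should reflect how much an intervention at each node can accomplish. For the network system
\begin{align}
\dot x(t)=Ax(t),\qquad A\in\R^{n\times n}, \label{eq:system}
\end{align}
Sato and Terasaki \cite{ST} proposed two such measures, the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS). Both divide a unit budget of actuation among the nodes so as to optimize controllability over an interval $[0,T]$. The share that a node receives is its score.

This definition gives a ranking only when the optimal division is unique, and uniqueness can fail \cite[Section IV]{ST}. The main theorem of Sato and Kawamura \cite[Theorem 1]{SK} says that failure is rare: for every $A$, both scores are unique for almost all $T>0$. Their proof uses real analyticity. Umezu and Sato \cite[Appendix F]{US} later gave a spectral proof.

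The purpose of this paper is to prove the same theorem by more elementary means. Our contributions are the following.
\begin{itemize}
\item We show that nonuniqueness at time $T$ produces a nonzero $T$-periodic combination of the Gramians of the nodes. Comparing two such combinations with nearby periods then shows that the exceptional times cannot accumulate. This step uses only the rule $\e^{A(t+s)}=\e^{At}\e^{As}$ and the Bolzano--Weierstrass theorem. It involves no determinants, analytic functions, Kronecker products, or eigenvalues.
\item From the same periodicity, we deduce in a few lines that both scores are unique for every $T>0$ whenever $\e^{At}$ converges as $t\to\infty$. This covers stable systems and Laplacian dynamics on directed graphs with nonnegative weights.
\end{itemize}
The novelty lies in the argument; the uniqueness statements themselves follow from \cite{SK} and \cite{US}.

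Section \ref{sec:prelim} defines the scores and reviews the earlier proofs. Section \ref{sec:uniqueness} contains the complete proof of the theorem, and Section \ref{sec:special} treats special cases. Section \ref{sec:conclusion} closes with a summary and the scope of the method.

\textit{Notation:} We write $O$ and $I$ for the zero and identity matrices, $e_i$ for the $i$-th standard basis vector, and $\mathbf 1$ for the all-ones vector. The diagonal matrix with diagonal $v\in\R^n$ is $\diag(v)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a symmetric matrix $P$, positive definiteness and semidefiniteness are written $P\succ O$ and $P\succeq O$. The imaginary unit is $\I$.

\section{Preliminaries}\label{sec:prelim}

For $v\in\R^n$ and $t\in\R$, let
\begin{align}
W(v,t):=\int_0^t \e^{As}\diag(v)\,\e^{A^\top s}\,\D s. \label{eq:W}
\end{align}
This symmetric matrix is linear in $v$ and continuous in $(v,t)$. If $T>0$ and $p$ belongs to the simplex
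\begin{align*}
\Delta:=\{p\in\R^n\mid p_1,\ldots,p_n\ge0,\ p_1+\cdots+p_n=1\},
\end{align*}
then $W(p,T)\succeq O$ is the controllability Gramian on $[0,T]$ of
\begin{align*}
\dot x(t)=Ax(t)+\diag(\sqrt{p_1},\ldots,\sqrt{p_n})\,u(t).
\end{align*}

\subsection{VCS and AECS}

Fix $T>0$. On $X_T:=\{p\in\R^n\mid W(p,T)\succ O\}$, define
\begin{align*}
f_T(p):=-\log\det W(p,T),\quad g_T(p):=\tr\bigl(W(p,T)^{-1}\bigr).
\end{align*}
The finite-time controllability scoring problem (FTCSP) is
\begin{align}
\begin{aligned}
&\text{minimize} && h_T(p)\\
&\text{subject to} && p\in X_T\cap\Delta,
\end{aligned}\label{eq:problem}
\end{align}
where $h_T$ stands for $f_T$ or $g_T$. An optimal solution is called a VCS in the first case and an AECS in the second.

\subsection{Existing results}

Call $T>0$ \emph{exceptional} if $W(v,T)=O$ for some $v\ne0$. A convexity argument going back to \cite{ST} shows that \eqref{eq:problem} has a unique solution whenever $T$ is not exceptional. The real task is therefore to show that exceptional times are rare. Two methods are known.

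\subsubsection{The analytic method}
Sato and Kawamura \cite{SK} collect the diagonal entries of the matrices $W(e_i,T)$ into an $n\times n$ matrix $R(T)$. They observe that $\det R(T)$ is real analytic and compute its $n$-th derivative at $0$ from the permutation expansion. They then invoke the theorem that a nonzero real analytic function vanishes only on a null set. Sato \cite[Section III-B]{Sato} combines an analytic minor with a short-time limit, in a setting that also allows output matrices, and obtains a discrete set of exceptions.

\subsubsection{The spectral method}
Umezu and Sato \cite[Theorem 7]{US} vectorize the map $B\mapsto\int_0^T\e^{At}B\e^{A^\top t}\D t$, express it through the Kronecker sum $I\otimes A+A\otimes I$, and apply the spectral mapping theorem. This describes the possible exceptions in terms of the eigenvalues of $A$.

\subsection{Objective of this paper}

Each method passes to an auxiliary object, a determinant or an operator on $n^2$ coordinates, and applies a general theorem to it. We work directly with the equation $W(v,T)=O$ and take one limit in $\R^n$. The convexity step, which all the proofs share, is proved here as well, so that nothing is imported from the papers above.

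\section{Analyses}

\subsection{Uniqueness of VCS and AECS}\label{sec:uniqueness}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be arbitrary, and let $h_T$ be $f_T$ or $g_T$. Then FTCSP \eqref{eq:problem} has exactly one optimal solution for all $T>0$ outside a set that has finitely many points in each bounded interval. In particular, VCS and AECS exist and are unique for almost all $T>0$.
\end{theorem}

We use two lemmas. The first replaces the analytic and spectral methods. Its starting point is the familiar identity
\begin{align}
W(v,t+T)=W(v,t)+\e^{At}\,W(v,T)\,\e^{A^\top t}, \label{eq:shift}
\end{align}
obtained by splitting the integral at $t$. It shows that
\begin{align}
W(v,T)=O\ \Longrightarrow\ W(v,\cdot)\text{ is $T$-periodic on }\R. \label{eq:periodic}
\end{align}

\begin{lemma}\label{lem:finite}
Each bounded interval contains only finitely many exceptional times.
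\end{lemma}

\begin{IEEEproof}
Suppose not. By the Bolzano--Weierstrass theorem, there are a convergent sequence of distinct times $T_k>0$ and unit vectors $v_k\to v$ with $W(v_k,T_k)=O$.

By \eqref{eq:periodic}, each $W(v_k,\cdot)$ is $T_k$-periodic, hence bounded. Finitely many of the $v_k$ form a basis of the span $V$ of all of them. Expanding in this basis gives a constant $C$ such that
\begin{align}
\|W(y,s)\|\le C\|y\|\qquad(y\in V,\ s\in\R). \label{eq:bound}
\end{align}

Fix $t\in\R$. The differences $\delta_k:=T_{k+1}-T_k$ are nonzero and tend to $0$, so the integers $m_k:=\lfloor t/\delta_k\rfloor$ satisfy $m_k\delta_k\to t$. Since $W(v_k,\cdot)$ has period $T_k$ and $W(v_{k+1},\cdot)$ vanishes at the integer multiples of $T_{k+1}$,
\begin{align*}
W(v_k,m_k\delta_k)&=W(v_k,m_kT_{k+1})\\
&=W(v_k-v_{k+1},\,m_kT_{k+1}).
\end{align*}
The left side tends to $W(v,t)$, and the right side tends to $O$ by \eqref{eq:bound}. Thus $W(v,t)=O$ for all $t$. Differentiating at $t=0$ gives $\diag(v)=O$, which contradicts $\|v\|=1$.
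\end{IEEEproof}

The second lemma is the standard convexity step; compare \cite[Section III]{ST} and \cite[Lemma 2]{Sato}. We avoid Hessians by diagonalizing along a segment, as in \cite[Section 3.1.5]{BV}.

\begin{lemma}\label{lem:convex}
For every $T>0$, FTCSP \eqref{eq:problem} has an optimal solution, and any two optimal solutions $p$ and $q$ satisfy $W(p,T)=W(q,T)$.
\end{lemma}

\begin{IEEEproof}
The point $\mathbf 1/n$ is feasible because $\e^{At}\e^{A^\top t}\succ O$. On $X_T$ we have $\det W(p,T)=\e^{-f_T(p)}$ and $\det W(p,T)\ge g_T(p)^{-n}$. Hence, for some $c>0$, every feasible $p$ with $h_T(p)\le h_T(\mathbf 1/n)$ lies in
\begin{align*}
K:=\{p\in\Delta\mid\det W(p,T)\ge c\}.
\end{align*}
This is a compact subset of the feasible set, so the continuous function $h_T$ has a minimizer on $K$, and that minimizer solves \eqref{eq:problem}.

Let $p$ and $q$ be optimal. Two positive definite matrices can be simultaneously diagonalized by congruence, so
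\begin{align*}
W(p,T)=SS^\top,\qquad W(q,T)=S\diag(\mathbf 1+d)S^\top
\end{align*}
with $S$ invertible and all $d_i>-1$. For $s\in[0,1]$, the point $r(s):=(1-s)p+sq$ has Gramian $S\diag(\mathbf 1+sd)S^\top$. It is therefore feasible, and
\begin{align*}
f_T(r(s))&=f_T(p)-\sum_{i=1}^n\log(1+sd_i),\\
g_T(r(s))&=\sum_{i=1}^n\frac{\|(S^{-1})^\top e_i\|^2}{1+sd_i}.
\end{align*}
If $d\ne0$, both expressions are strictly convex in $s$, and $r(1/2)$ is strictly better than $p$ and $q$. Hence $d=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:convex}, an optimal solution exists, and any two of them satisfy $W(p-q,T)=O$. Thus $p=q$ unless $T$ is exceptional. By Lemma \ref{lem:finite}, each bounded interval contains finitely many exceptional times. These times therefore form a countable set, which has measure zero.
\end{IEEEproof}

Lemma \ref{lem:finite} is an instance of the classical phenomenon of beats: oscillations with close but different periods drift slowly through all relative phases, so they cannot stay uniformly close unless they are nearly constant. The rigidity of uniform limits of periodic functions is familiar in the theory of almost periodic functions; see, e.g., \cite{Fischer}. We are not aware of an earlier use of this idea for controllability scores.

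Infinitely many exceptions can occur, as the example in \cite[Section IV]{ST} shows. For $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and every positive integer $k$, we have $W(e_1,k\pi)=W(e_2,k\pi)=(k\pi/2)I$. Every $p\in\Delta$ is then optimal at $T=k\pi$.

\subsection{Uniqueness in special cases}\label{sec:special}

This subsection is not needed for Theorem \ref{thm:main}. It shows that \eqref{eq:periodic} also explains known results for particular classes of systems. If $W(v,T)=O$, then by \eqref{eq:periodic} the derivative
\begin{align*}
Z(t):=\frac{\partial W}{\partial t}(v,t)=\e^{At}\diag(v)\,\e^{A^\top t}
\end{align*}
is $T$-periodic, and its mean over a period is $O$.

\begin{corollary}\label{cor:convergent}
If $\e^{At}$ converges as $t\to\infty$, then VCS and AECS are unique for every $T>0$.
\end{corollary}

\begin{IEEEproof}
Let $W(v,T)=O$. Then $Z$ is both periodic and convergent, so it is constant. Its mean is $O$, so $\diag(v)=Z(0)=O$. Hence no $T$ is exceptional, and Lemma \ref{lem:convex} gives the claim.
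\end{IEEEproof}

The hypothesis holds if \eqref{eq:system} is asymptotically stable. It also holds for $A=-L$, where $L$ is the Laplacian of a directed graph with nonnegative weights. Indeed, $\e^{-Lt}$ is a stochastic matrix for $t\ge0$ and is thus bounded, so the zero eigenvalue of $L$ is semisimple. The other eigenvalues of $-L$ have negative real parts by Gershgorin's theorem. Uniqueness for stable systems and for connected undirected graphs is due to \cite{ST}, and the directed case appears in \cite[Appendix F]{US}.

\begin{remark}\label{rem:location}
Spectral information of the kind found in \cite[Theorem 7]{US} can also be read off from \eqref{eq:periodic}. Let $W(v,T)=O$ with $v\ne0$. Since $Z$ is continuous, nonzero, and of mean zero, some Fourier coefficient
\begin{align*}
F:=\int_0^T\e^{-\I\omega t}Z(t)\,\D t,\qquad\omega=2\pi k/T,\quad k\in\mathbb Z\setminus\{0\},
\end{align*}
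is nonzero. Integration by parts and $\dot Z=AZ+ZA^\top$ give $AF=F(\I\omega I-A^\top)$. By Sylvester's theorem \cite[Theorem 2.4.4.1]{HJ}, an equation $AF=FB$ has a nonzero solution only if $A$ and $B$ share an eigenvalue. Hence every exceptional $T$ satisfies
\begin{align*}
(\lambda+\mu)T\in2\pi\I\,\mathbb Z\setminus\{0\}
\end{align*}
for some eigenvalues $\lambda$ and $\mu$ of $A$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Summary}

We have reproved that, for every linear time-invariant network, VCS and AECS are unique for almost all terminal times, with only finitely many exceptions in each bounded interval. Beyond the standard convexity step, the proof consists of the identity \eqref{eq:shift} and one application of the Bolzano--Weierstrass theorem.

\subsection{Scope of the Method}

The implication \eqref{eq:periodic} uses time invariance and the vanishing of the entire matrix $W(v,T)$. Our argument therefore does not replace the analytic method for the output Gramians of \cite{Sato} or for the time-varying networks of \cite{USLTV}. Whether equally elementary proofs exist in those settings is a question we leave open.

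\end{document}
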